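# Robust model averaging with a common leverage weight function

Claude

*Autonomous unpublished manuscript*

SUMMARY: Robust model averaging by generalized M (GM) estimation judges all candidate models with one loss, so a single function has to downweight the leverage points of all of them. The existing Mallows-type criterion takes this function from the largest model, which can leave the small models unprotected. We determine how much protection one function can give to all candidates at once. For an arbitrary family of submodels, bounds $g_m$ on the squared self-standardized leverage sensitivities can be met at every design distribution that charges no hyperplane through the origin if and only if $\sum_j\max_m g_m^{-1}\leqslant1$, where the maximum is over the models containing covariate $j$. For $p$ nested models of sizes $1,\ldots,p$, sharing one function therefore costs exactly the factor $1+1/2+\cdots+1/p$ in the worst case. With an intercept and i.i.d. continuous symmetric covariates, this factor is bounded if and only if their variance is finite, and it is asymptotic to $(1-\nu/2)\log p$ for power tails of index $\nu<2$. For the absolute and Huber losses and designs in general position, an analogous inequality with total $1/2$ gives the limiting breakdown points that can be guaranteed simultaneously. Finally, for nested models with a fixed common weight function and local parameters, we bound the effect of a small cluster of outliers on the averaging estimator in terms of the largest model that receives positive weight.

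KEY WORDS: Breakdown point; GM-estimator; Leverage point; Mallows-type criterion; Model averaging; Self-standardized sensitivity.

## 1 Introduction

Model averaging combines the estimators from several candidate models, often with weights that minimize an estimate of prediction error such as the Mallows criterion of Hansen (2007). Criteria built on least squares are sensitive to outliers. Wang et al. (2024) therefore proposed a Mallows-type criterion based on GM-type losses, in which a robust loss handles outlying responses and a weight function of the covariates handles leverage points. You et al. (2025) developed a robust jackknife counterpart.

Leverage raises a difficulty here that does not arise with a single model. Whether an observation is a leverage point depends on the model, and Wang et al. (2024) accordingly fit each candidate with its own weight function. Their criterion, however, must put all candidates on one scale, and it uses the weight function of the largest model. An observation lying ten standard deviations out in one covariate is extreme for a model with two parameters. In a model with one hundred parameters, its leverage can be quite ordinary. It is then downweighted when the small model is fitted, but not when that model is judged. This leads to our question: *how well can one weight function protect all candidate models at the same time?*

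For one model with $k$ parameters the answer is classical. The squared self-standardized sensitivity is at least $k$ (Krasker and Welsch, 1982; Hampel et al., 1986), and weights that approach or attain this value come from M-estimators of scatter (Maronna, 1976; Tyler, 1987; see also Forster, 2002). Cohen et al. (2015) proved that all leverages of a matrix with $k$ columns can be made at most $\alpha$ by downweighting at most $k/\alpha$ rows. Their result is the closest to our construction, which contains it as the case of one model. Our fixed-point equation is also a truncated relative of the triangular scaling problems studied by Franks (2018).

The breakdown point of $L_1$-type estimators at a fixed design was studied by He et al. (1990), Ellis and Morgenthaler (1992) and Mizera and Müller (1999), and Giloni et al. (2006) chose weights to increase it. These results again concern one model. For subset selection, Huang et al. (2026) reuse the residual-based weights of one fit in all submodels to save computation. To our knowledge, the robustness that shared leverage weights can deliver has not been characterized.

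The purpose of this article is to give such a characterization. Each covariate is charged for the strictest guarantee made to any model containing it, and the guarantees can be met at all nondegenerate designs exactly when the charges total at most one. The condition resembles Kraft's inequality for code lengths. We also find the cost of sharing for i.i.d. covariates, including the heavy-tailed mixture specified by Wang et al. (2024). An example shows that, when the largest model is large, their estimator can lose a strong coefficient through outliers that hardly move the relevant candidate. A common weight function prevents this, and in that example it leaves the estimator unchanged on clean data.

The article is organized as follows. Section 2 gives the framework. Section 3 constructs the common weight function and characterizes the attainable sensitivities. Section 4 treats random designs with independent covariates, and Section 5 treats breakdown at fixed designs. Section 6 studies the averaging estimator, and Section 7 concludes. All proofs are in the Supplementary Materials that follow the references.

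## 2 Model framework and sensitivity of the criterion

We observe $(\boldsymbol x_i,y_i)$, $i=1,\ldots,n$, with $\boldsymbol x_i\in\mathbb R^p$. The $m^{th}$ of $M$ candidate linear models uses the covariates in a nonempty set $S_m$ of size $k_m$, and every covariate appears in some model. A subscript $(m)$ denotes the subvector or principal submatrix indexed by $S_m$. Let $\mathcal V_m$ be the space of vectors supported on $S_m$.

Given a convex loss $\rho$ with right derivative $\rho_1$, and a measurable weight function $h:\mathbb R^p\to[0,\infty)$, put

$$
Q_n(\Theta)=\sum_{i=1}^n h(\boldsymbol x_i)\rho(y_i-\boldsymbol x_i^T\Theta).
$$

The GM-estimator $\widehat\Theta_m$ minimizes $Q_n$ over $\mathcal V_m$. The model averaging estimator is $\widehat\Theta=\sum_m\widehat w_m\widehat\Theta_m$, where $\widehat{\boldsymbol w}$ minimizes

$$
Q_n\Big(\sum_{m=1}^M w_m\widehat\Theta_m\Big)+\widehat C\sum_{m=1}^M w_mk_m \tag{1}
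$$

over the unit simplex. This is the form of the criteria $\mathrm{MA}_A$ and $\mathrm{MA}_H$ of Wang et al. (2024). They fit model $m$ with the weights $\min\{1,1.5k_m/(nd_{im})\}$, where $d_{im}$ is the $i^{th}$ diagonal element of its hat matrix, and they use the weights of the largest model in (1).

Let $G$ be the distribution of $\boldsymbol x$. For a fixed design it is the empirical distribution. Write $B(h)=\mathrm E\{h^2(\boldsymbol x)\boldsymbol x\boldsymbol x^T\}$, and call $h$ *proper* if $B(h)$ is finite and positive definite. For proper $h$, define

$$
\Gamma_m(h)=\sup_{\boldsymbol x\in\mathbb R^p}h^2(\boldsymbol x)\,\boldsymbol x_{(m)}^T\{B(h)_{(m)}\}^{-1}\boldsymbol x_{(m)}
=\sup_{\boldsymbol x\in\mathbb R^p}\ \sup_{0\neq v\in\mathcal V_m}\frac{h^2(\boldsymbol x)(v^T\boldsymbol x)^2}{v^TB(h)v}. \tag{2}
$$

At a correctly specified model with errors independent of the covariates, the squared self-standardized sensitivity of $\widehat\Theta_m$ is $\Gamma_m(h)\sup\rho_1^2/\mathrm E\rho_1^2(\varepsilon)$. The second expression in (2) also describes the criterion itself, however the candidates are fitted. It compares the largest contribution of one observation to the slope of $Q_n$ along $v$ with the typical contribution.

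Taking expectations in the first expression gives $\Gamma_m(h)\geqslant k_m$. Now suppose that $h$ is a function of $\boldsymbol x^TB(h)^{-1}\boldsymbol x$, which is the classical form for the largest model. Choosing $\boldsymbol x$ proportional to $B(h)v$ in (2) shows that every $\Gamma_m(h)$ equals the value for the full model. Each candidate, however small, then has $\Gamma_m(h)\geqslant p$.

We call positive bounds $(g_1,\ldots,g_M)$ *attainable at* $G$ if some proper $h$ has $\Gamma_m(h)\leqslant g_m$ for all $m$. We call $G$ *diffuse* if every hyperplane through the origin has probability zero, which allows an intercept. Finally, define

$$
b_j=\min_{m:\,j\in S_m}g_m,\qquad \kappa=\sum_{j=1}^p\frac1{b_j}. \tag{3}
$$

## 3 A common weight function

### 3.1 Construction

For the construction, order the covariates so that $b_1\leqslant\cdots\leqslant b_p$, and put $\pi_j=1/b_j-1/b_{j+1}$ with $1/b_{p+1}=0$. A subscript $[j]$ refers to the first $j$ coordinates. For a positive definite matrix $C$, let

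$$
q_C(\boldsymbol x)=\sum_{j=1}^p\pi_j\,\boldsymbol x_{[j]}^T(C_{[j]})^{-1}\boldsymbol x_{[j]},\qquad h_C(\boldsymbol x)=[\max\{1,q_C(\boldsymbol x)\}]^{-1/2}.
$$

Thus $q_C$ is a weighted sum of the leverages in a chain of models. For $\lambda>0$, iterate

$$
C_0=\lambda I,\qquad C_{t+1}=\lambda I+B(h_{C_t}). \tag{4}
$$

THEOREM 1: *Let $G$ be any distribution and suppose that $\kappa<1$. The iteration (4) converges to a matrix $C^\lambda$, and $h_{C^\lambda}$ decreases to a function $h:\mathbb R^p\to[0,1]$ as $\lambda\downarrow0$. The matrix $B(h)$ is finite, $\mathrm P\{h(\boldsymbol x)=1\}\geqslant1-\kappa$, and*

$$
h^2(\boldsymbol x)(v^T\boldsymbol x)^2\leqslant\Big(\max_{j:\,v_j\neq0}b_j\Big)\,v^TB(h)v\qquad\text{for all }\boldsymbol x\in\mathbb R^p,\ v\neq0. \tag{5}
$$

*If every hyperplane through the origin has probability less than $1-\kappa$, then $h$ is proper and $\Gamma_m(h)\leqslant g_m$ for all $m$.*

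Proof. See Section S1.

No moment condition is needed, and at most a fraction $\kappa$ of the observations is downweighted.

REMARK 1: Inequality (5) also protects the averages. If several candidates all have $g_m\leqslant g$, then the bound $g$ holds on the sum of their spaces $\mathcal V_m$. It therefore holds in every direction in which (1) compares averages of these candidates, whether or not they are nested.

### 3.2 The attainable bounds

The next theorem shows that the condition on $\kappa$ cannot be improved.

THEOREM 2: *For any family of candidate models, the following statements hold.*

*(a) If $\kappa\leqslant1$, the bounds are attainable at every diffuse $G$.*

*(b) If $\kappa>1$, there is a diffuse $G$, with bounded support and $x_1\equiv1$, at which they are not attainable.*

*(c) If the $p$ covariates are independent $t(\nu)$ variables with $0<\nu<2$, the bounds are attainable only if $\kappa\leqslant2/(2-\nu)$.*

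Proof. See Section S2.

The upper bounds in this paper hold for all $\boldsymbol x\in\mathbb R^p$, whereas the lower bounds in Theorems 2 and 4 use only points in the support of $G$.

One might hope to do better with weights that depend on the residual or on the parameter. No smooth Fisher consistent loss does so.

THEOREM 3: *Let $\ell(\Theta;\boldsymbol x,y)$ be continuously differentiable in $(\Theta,y)$, and suppose that $\nabla_\Theta\ell(\Theta;\boldsymbol x,y)$, evaluated at $y=\boldsymbol x^T\Theta+e$, is odd in $e$ for all $\Theta$ and $\boldsymbol x$. Let $G$ be diffuse. Suppose that, at some $\Theta$ and under some distribution of $y$ given $\boldsymbol x$, the score $s=\nabla_\Theta\ell$ has a finite positive definite matrix $B=\mathrm E(ss^T)$ and satisfies $s_{(m)}^T(B_{(m)})^{-1}s_{(m)}\leqslant g_m$ almost surely for all $m$. Then $(g_1,\ldots,g_M)$ is attainable at $G$ by a weight function.*

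Proof. See Section S3.

The oddness condition says that the score is conditionally unbiased under every symmetric error distribution with bounded support.

### 3.3 Examples

By Theorem 2(a) with one model, each candidate attains $\Gamma_m=k_m$ at a diffuse design when it has its own weight function. The cost of sharing is therefore

$$
\Lambda(G)=\inf_{h\text{ proper}}\ \max_{1\leqslant m\leqslant M}\frac{\Gamma_m(h)}{k_m}.
$$

Applying Theorem 2 with $g_m$ proportional to $k_m$ gives

$$
\sup_{G\text{ diffuse}}\Lambda(G)=\sum_{j=1}^p\frac1{\min\{k_m:j\in S_m\}}. \tag{6}
$$

<u>Nested models</u>: If $S_m=\{1,\ldots,m\}$ for $m=1,\ldots,p$, then (6) equals $H_p=\sum_{j\leqslant p}j^{-1}$. For $p=100$, the two-parameter model can be given $\Gamma_2\leqslant10.4$, against at least $100$ under the classical weights of the largest model. In exchange, the bound for the largest model rises from $100$ to $519$. Bounds that do not depend on $p$ are also available: $g_m=2m(1+\log m)^2$ has $\kappa<1$ for every $p$.

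<u>All subsets</u>: For all subsets containing the intercept, (6) equals $(p+1)/2$. Without an ordering of the covariates, the worst-case cost is thus more than half of the cost $p$ of the optimal weights for the largest model.

## 4 The cost of sharing with random design matrix

We now ask whether the logarithmic cost is incurred at ordinary designs. Let $S_m=\{1,\ldots,m\}$ and $\boldsymbol x=(1,z_2,\ldots,z_p)^T$, where the $z_j$ are independent copies of a symmetric variable $z$ with a continuous distribution. Write $\Lambda_p$ for the corresponding value of $\Lambda(G)$.

THEOREM 4: *(a) If $\mathrm Ez^2<\infty$, then $\sup_p\Lambda_p<\infty$. If $\mathrm Ez^2=\infty$, then $\Lambda_p\to\infty$.*

*(b) If $\mathrm P(|z|>t)\sim c_0t^{-\nu}$ as $t\to\infty$, with $c_0>0$ and $0<\nu<2$, then*

$$
\lim_{p\to\infty}\frac{\Lambda_p}{\log p}=1-\frac\nu2 .
$$

Proof. See Section S4.

REMARK 2: The mixture $0.8\mathcal N(0,1)+0.2t(1)$ in Cases 2 and 4 of Wang et al. (2024) has $\nu=1$, so $\Lambda_p\sim\frac12\log p$. This is half the worst possible cost, and the limit is the same for every positive proportion of Cauchy contamination.

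## 5 Simultaneous breakdown points with fixed design matrix

In this section every candidate contains the intercept $x_{i1}=1$. We assume that $|\rho(t)-c|t||\leqslant d$ for some constants $c>0$ and $d$, as holds for the absolute and Huber losses. A design is in *general position* if, for each $m$, any $k_m$ of the vectors $\boldsymbol x_{i(m)}$ are linearly independent.

Candidate $m$ *resists $s$ outliers* if all minimizers of $Q_n$ over $\mathcal V_m$ remain in a bounded set when any $s$ observations are replaced arbitrarily. The intercept entry is kept, and the weights are recomputed from the altered design.

THEOREM 5: *Let $n\geqslant p$, let $s_1,\ldots,s_M\in\{1,\ldots,n\}$, and put $s_j^*=\max\{s_m:j\in S_m\}$.*

*(a) Suppose that $s_m\geqslant k_m-1$ for all $m$ and that*

$$
2\sum_{j=1}^ps_j^*\leqslant n-1 .
$$

*Compute $h$ by Theorem 1 from the observed design, with $g_m=n/\{2s_m+1/(2p)\}$. At every sample in general position, each candidate $m$ resists $s_m$ outliers in the covariates and the response.*

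*(b) There is a design in general position with the following property. If common nonnegative weights, not depending on the responses, make each candidate $m$ resist $s_m$ outliers in the response alone, then*

$$
2\sum_{j=1}^ps_j^*\leqslant n+p-1 .
$$

Proof. See Section S5.

For fixed $p$ and $n\to\infty$, positive breakdown fractions $\epsilon_m$ can therefore be guaranteed at all designs in general position if

$$
\sum_{j=1}^p\ \max_{m:\,j\in S_m}\epsilon_m<\frac12,
$$

and they cannot be guaranteed if the sum exceeds $1/2$. For one model the threshold is $1/(2p)$.

REMARK 3: In part (a), a small candidate survives even when the outliers have broken down the larger candidates that share its weights. An average is bounded whenever the candidates it uses are bounded, so an average of all candidates is guaranteed only $\min_m s_m$.

## 6 Robustness property of the model averaging estimator

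### 6.1 The effect of a cluster of outliers

The weights $\widehat{\boldsymbol w}$ react to outliers too, so bounds for the candidates do not by themselves give a bound for $\widehat\Theta$. Let $S_m=\{1,\ldots,k_m\}$ with $k_1<\cdots<k_M=p$ fixed. Let a fixed proper $h$, with values in $[0,1]$ and $\Gamma_m(h)\leqslant g_m$, be used for both the candidates and the criterion. We make three assumptions.

(A1) $y_i=\boldsymbol x_i^T\theta/\sqrt n+\varepsilon_i$, where the pairs $(\boldsymbol x_i,\varepsilon_i)$ are i.i.d., $\mathrm E\|\boldsymbol x\|^2<\infty$, and $\varepsilon_i$ has a density and is independent of $\boldsymbol x_i$.

(A2) $c=\sup|\rho_1|<\infty$, $\mathrm E\rho_1(\varepsilon)=0$, and $t\mapsto\mathrm E\rho_1(\varepsilon+t)$ has a derivative $R>0$ at zero.

(A3) The contaminated sample adds $\lfloor r\sqrt n\rfloor$ copies of a fixed point $(\boldsymbol x_0,y_0)$, and $\rho$ is differentiable at $y_0$. In both samples, $\widehat C\to R\tau$ in probability for a constant $\tau$.

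Put $A=\mathrm E\{h(\boldsymbol x)\boldsymbol x\boldsymbol x^T\}$, $\|u\|_A^2=u^TAu$ and $\sigma^2=\mathrm E\rho_1^2(\varepsilon)/R^2$. Let $P_m$ be the $A$-orthogonal projection onto $\mathcal V_m$, and let

$$
\delta=r\,h(\boldsymbol x_0)\rho_1(y_0)(RA)^{-1}\boldsymbol x_0 .
$$

A prime marks quantities computed from the contaminated sample. Let $\bar m$ be the largest $m$ with $\widehat w_m+\widehat w_m'>0$.

THEOREM 6: *Suppose that (A1)–(A3) hold.*

*(a) As $n\to\infty$,*

$$
\sqrt n\,\|\widehat\Theta'-\widehat\Theta\|_A\leqslant2\|P_{\bar m}\delta\|_A+o_p(1)\leqslant\frac{2rc}{R}\sqrt{g_{\bar m}}+o_p(1).
$$

*(b) Suppose also that $\theta\in\mathcal V_l$ and $g_m\leqslant Kk_m$ for all $m$. If $\tau\geqslant(1+2\eta)^2\sigma^2$ and $rc\sqrt{2K}\leqslant\eta\sigma R$ for some $\eta>0$, then for every integer $k\geqslant k_l$,*

$$
\limsup_{n\to\infty}\mathrm P(k_{\bar m}\geqslant k_l+k)\leqslant\frac{e^{-\eta^2k/2}}{1-e^{-\eta^2/2}} .
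$$

Proof. See Section S6.

Estimating the model weights thus costs at most a factor of two, whatever the number of candidates. At a diffuse design, Theorem 1 allows $K=2H_p$. Under the conditions of part (b), which include a penalty somewhat above the Mallows value, the displacement of $\sqrt n\,\widehat\Theta$ is then of order at most $r\sqrt{k_l\log p}$. With the classical weights of the largest model, the bound in part (a) is of order at least $r\sqrt p$.

### 6.2 An example

The order $r\sqrt p$ does occur for the estimator of Wang et al. (2024). Take the Huber loss with the Mallows value $\tau=\sigma^2$. Let $x_1=1$, let $x_2,\ldots,x_p$ be independent random signs, and use three nested candidates of sizes $1$, $2$ and $p\geqslant3$. Let $\theta=(0,\theta_2,0,\ldots,0)^T$ with $\theta_2>0$, and choose

$$
\boldsymbol x_0=(1,\sqrt p,0,\ldots,0)^T,\qquad\rho_1(y_0)=-c,\qquad r=\frac{R\theta_2}{c\sqrt p}.
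$$

Table 1 gives the second coordinate of $\sqrt n$ times each estimator as $n\to\infty$. The $O_p(\sigma)$ terms are uniform in $p$ and $\theta_2$. The entries are proved in Section S7.

Table 1. *The estimated second coefficient in the example*

| Estimator | Clean sample | Contaminated sample |
|---|---|---|
| Candidate 2 with its own hat-matrix weights | $\theta_2+O_p(\sigma)$ | $\theta_2\{1-3/(p+1)\}+O_p(\sigma)$ |
| Average of Wang et al. (2024) | $\theta_2+O_p(\sigma)$ | $O_p(\sigma)$ |
| Average with $h$ from Theorem 1 at $G$, $g_m=3k_m$ | $\theta_2+O_p(\sigma)$ | within $5\theta_2/\sqrt p+o_p(1)$ of its clean value |

For large $p$, the second candidate nearly ignores the outliers, but the criterion weighted by the largest model loses its coefficient altogether. The common weight function equals one on all clean observations here, so it gives its protection without changing the clean-data estimator.

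## 7 Concluding remarks

A robust averaging criterion needs one leverage weight function for many models. We showed that the sum $\kappa$ in (3) decides exactly which sensitivities such a function can guarantee at all diffuse designs, and that an analogous sum decides the limiting breakdown points. For nested candidates the cost is at most logarithmic in $p$, and this order is reached by independent power-tailed covariates of index below two.

Theorems 1, 2, 3 and 5 are non-asymptotic. Theorem 6 is narrower, since it concerns nested models of fixed dimension, a fixed weight function and point-mass contamination. Extending it to estimated weight functions and diverging dimensions is a topic for further study. It would also be useful to find the most efficient function among those meeting given bounds. Our construction controls the fraction of downweighted observations, but we have not shown that it minimizes a variance.

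## References

Chen, X., Klusowski, J. M., and Tan, Y. S. (2023). Error reduction from stacked regressions. arXiv:2309.09880.

Chow, Y. S. and Robbins, H. (1961). On sums of independent random variables with infinite moments and "fair" games. *Proceedings of the National Academy of Sciences* **47,** 330–335.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*. arXiv:1408.5099.

Darling, D. A. (1952). The influence of the maximum term in the addition of independent random variables. *Transactions of the American Mathematical Society* **73,** 95–107.

Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. *Journal of the American Statistical Association* **87,** 143–148.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* **65,** 612–625.

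Franks, C. (2018). Operator scaling with specified marginals. arXiv:1801.01412.

Giloni, A., Simonoff, J. S., and Sengupta, B. (2006). Robust weighted LAD regression. *Computational Statistics and Data Analysis* **50,** 3124–3140.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J., and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* **75,** 1175–1189.

He, X., Jurečková, J., Koenker, R., and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* **58,** 1195–1214.

Huang, M., Muller, S., and Tarr, G. (2026). Robust best subset selection via fast approximate MM-estimation. arXiv:2606.27638.

Krasker, W. S. and Welsch, R. E. (1982). Efficient bounded-influence regression estimation. *Journal of the American Statistical Association* **77,** 595–604.

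Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Annals of Statistics* **4,** 51–67.

Mizera, I. and Müller, C. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Annals of Statistics* **27,** 1164–1177.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7,** 186–199.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* **15,** 234–251.

Wang, M., You, K., Zhu, L., and Zou, G. (2024). Robust model averaging approach by Mallows-type criterion. *Biometrics* **80**(4).

You, K., Wang, M., and Zou, G. (2025). Robust jackknife model averaging. *Statistica Sinica*, preprint, doi:10.5705/ss.202025.0057.

## Supplementary Materials

### S1 Proof of Theorem 1

Let $j$ be the largest index with $v_j\neq0$. For $l\geqslant j$, the Cauchy–Schwarz inequality gives $(v^T\boldsymbol x)^2\leqslant v^TCv\cdot\boldsymbol x_{[l]}^T(C_{[l]})^{-1}\boldsymbol x_{[l]}$. Multiply by $\pi_l$ and sum over $l\geqslant j$. Since $\sum_{l\geqslant j}\pi_l=1/b_j$ and $h_C^2q_C\leqslant1$, we obtain

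$$
h_C^2(\boldsymbol x)(v^T\boldsymbol x)^2\leqslant b_j\,v^TCv. \tag{S1}
$$

In particular, $B(h_C)$ is finite.

The function $h_C$ is nondecreasing in $C$ in the Loewner order. By induction, $C_t$ is nondecreasing in both $t$ and $\lambda$. Let $\omega_t$ be the largest eigenvalue of $C_t$, with unit eigenvector $v$. By (S1) and $h_C\leqslant1$,

$$
\omega_t\leqslant v^TC_{t+1}v\leqslant\lambda+\mathrm E\min(\|\boldsymbol x\|^2,b_p\omega_t).
$$

Dominated convergence gives $\omega^{-1}\mathrm E\min(\|\boldsymbol x\|^2,b_p\omega)\to0$ as $\omega\to\infty$, so $\omega_t$ is bounded. Hence $C_t\uparrow C^\lambda$. Writing $h_\lambda=h_{C^\lambda}$, monotone convergence gives $C^\lambda=\lambda I+B(h_\lambda)$.

Wherever $h_\lambda<1$, we have $h_\lambda^2q_{C^\lambda}=1$. Since $B(h_\lambda)\preceq C^\lambda$,

$$
\mathrm P(h_\lambda<1)\leqslant\mathrm E(h_\lambda^2q_{C^\lambda})=\sum_j\pi_j\,\mathrm{tr}\{(C^\lambda_{[j]})^{-1}B(h_\lambda)_{[j]}\}\leqslant\sum_jj\pi_j=\kappa .
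$$

As $\lambda\downarrow0$, the functions $h_\lambda$ decrease to a limit $h$, and the sets $\{h_\lambda=1\}$ decrease to $\{h=1\}$. Thus $\mathrm P(h=1)\geqslant1-\kappa$. Dominated convergence gives $C^\lambda\to B(h)$, so (S1) yields (5).

If $v^TB(h)v=0$ for some $v\neq0$, then $v^T\boldsymbol x=0$ almost surely on $\{h=1\}$, and this hyperplane has probability at least $1-\kappa$. Under the last assumption of the theorem, $h$ is therefore proper. Since $b_j\leqslant g_m$ for $j\in S_m$, (5) gives $\Gamma_m(h)\leqslant g_m$. ∎

### S2 Proof of Theorem 2

*Part (a).* For $t=1,2,\ldots$, apply Theorem 1 with the bounds $(1+1/t)g_m$. Rescale the resulting proper function $h_t$ so that $\mathrm{tr}\,B(h_t)=1$, which does not affect (5). Taking $v=\boldsymbol x$ in (5) shows that $h_t^2(\boldsymbol x)\|\boldsymbol x\|^2\leqslant2\max_jb_j$.

Pass to a subsequence along which $B(h_t)\to C$. Define $h=\limsup_th_t$ away from the origin and $h(0)=0$. Then (5) holds with $C$ in place of $B(h)$. The matrix $B(h)$ is finite, and Fatou's lemma for bounded sequences gives $C\preceq B(h)$, so (5) itself holds. Since $\mathrm{tr}\,C=1$, we have $\mathrm P(h>0)>0$. As $G$ is diffuse, $h$ is proper.

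*A necessary condition.* Suppose that $h$ attains the bounds at a diffuse $G$, and put $a_j=1/\{b_jB(h)_{jj}\}$. Taking coordinate vectors in (2) gives $h^2(\boldsymbol x)\max_la_lx_l^2\leqslant1$. Hence

$$
\frac1{b_j}=\mathrm E(h^2a_jx_j^2)\leqslant\mathrm E\,\frac{a_jx_j^2}{\max_la_lx_l^2},\qquad j=1,\ldots,p. \tag{S2}
$$

The right-hand side involves $h$ only through the positive constants $a_l$.

For a variable $z$, write $\bar F(t)=\mathrm P(z^2>t)$ and $U(t)=\mathrm E\min(z^2,t)$. Let $p\geqslant2$ and $T_j=\max_{l\neq j}a_lx_l^2/a_j$. If $x_j$ is distributed as $z$ and is independent of the other coordinates, and $\bar F>0$ everywhere, then

$$
\mathrm E\,\frac{a_jx_j^2}{\max_la_lx_l^2}=\mathrm E\,\frac{U(T_j)}{T_j}=\mathrm E\{\chi(T_j)I(x_j^2>T_j)\},\qquad\chi(t)=\frac{U(t)}{t\bar F(t)}. \tag{S3}
$$

The events $\{x_j^2>T_j\}$ are disjoint.

*Part (c).* For $p=1$, (S2) gives $\kappa\leqslant1$, so let $p\geqslant2$. Put $\beta=\nu/2$ and let $f$ be the $t(\nu)$ density. We have $s^\nu\mathrm P(|z|>s)=2\int_1^\infty s^{\nu+1}f(su)\,du$. The integrand is proportional to $(s^{-2}+u^2/\nu)^{-(\nu+1)/2}$, which increases in $s$. Thus $t^\beta\bar F(t)$ is nondecreasing, and

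$$
\chi(t)=\int_0^1\frac{\bar F(ut)}{\bar F(t)}\,du\leqslant\int_0^1u^{-\beta}du=\frac1{1-\beta}.
$$

Summing (S3) shows that, for all positive $a_j$,

$$
\mathrm E\,\frac{\sum_ja_jx_j^2}{\max_ja_jx_j^2}\leqslant\frac1{1-\beta}. \tag{S4}
$$

The constant is the limiting mean ratio of a sum to its largest term found by Darling (1952). Together with (S2), this proves (c).

*Part (b).* Choose $\nu$ and $\eta$ in $(0,1)$ such that $\kappa(1-\nu/2)(1-\eta)>1$. Let $\boldsymbol z$ have independent $t(\nu)$ coordinates. Let $G$ be the distribution of $\boldsymbol z/z_1$, conditioned to lie in a ball of probability at least $1-\eta$. This distribution is diffuse. Division by $z_1$ does not change the ratio in (S4), and conditioning multiplies its expectation by at most $(1-\eta)^{-1}$. If the bounds were attainable, (S2) would give $\kappa(1-\nu/2)(1-\eta)\leqslant1$, a contradiction. ∎

### S3 Proof of Theorem 3

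Fix $\boldsymbol x\neq0$. Put $L(\Theta,e)=\ell(\Theta;\boldsymbol x,\boldsymbol x^T\Theta+e)$, and let $L^+$ and $L^-$ be its even and odd parts in $e$. The score equals $\nabla_\Theta L-\boldsymbol x\,\partial_eL$. Its even part vanishes by assumption, so

$$
\nabla_\Theta L^+=\boldsymbol x\,\partial_eL^- .
$$

Let $v^T\boldsymbol x=0$. This identity shows that $L^+$ is invariant under $\Theta\mapsto\Theta+v$. Hence so are $\nabla_\Theta L^+$ and $\partial_eL^-$. Since $L^-(\Theta,0)=0$, the function $L^-$ is invariant too. Thus $\ell(\Theta+v;\boldsymbol x,y)=\ell(\Theta;\boldsymbol x,y)$, and the score has the form $s=\xi\boldsymbol x$ with $\xi$ scalar.

Define $h(0)=0$ and, for $\boldsymbol x\neq0$,

$$
h^{-2}(\boldsymbol x)=\max_m\ g_m^{-1}\boldsymbol x_{(m)}^T(B_{(m)})^{-1}\boldsymbol x_{(m)}.
$$

Then $h^2x_j^2\leqslant b_jB_{jj}$, so $B(h)$ is finite. Also $\xi^2\leqslant h^2(\boldsymbol x)$ almost surely, so $B\preceq B(h)$. It follows that $h$ is proper and $\Gamma_m(h)\leqslant g_m$. ∎

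### S4 Proof of Theorem 4

The weight functions constructed below depend only on the squared coordinates, and we set $h(0)=0$. By symmetry, their matrices $B(h)$ are diagonal.

*Step 1: finite variance.* Take $h^{-2}(\boldsymbol x)=\max_{k\leqslant p}k^{-1}\sum_{j\leqslant k}x_j^2$. Then $\Gamma_m(h)\leqslant m/\min_jB(h)_{jj}$. Extend the $z_j$ to an infinite sequence and let $N=1+\sup_kk^{-1}\sum_{2\leqslant j\leqslant k}z_j^2$, which is finite by the strong law. We have $B(h)_{11}\geqslant\mathrm E(1/N)>0$.

For $j\geqslant2$, let $N'$ be obtained from $N$ by replacing $z_j$ with an independent copy. Then $h^{-2}\leqslant z_j^2+N'$, so $B(h)_{jj}\geqslant\mathrm E\{z_j^2/(z_j^2+N')\}$. This positive number depends on neither $j$ nor $p$.

*Step 2: infinite variance.* We first show that $\mathrm E\{z^2/U(z^2)\}=\infty$, by a truncation argument in the spirit of Chow and Robbins (1961). Both $U(y)$ and $y/U(y)$ are nondecreasing, so $y/U(y)\geqslant\min(y,t)/U(t)$ for all $y,t>0$. Hence, for each $a>0$,

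$$
\mathrm E\Big\{\frac{z^2}{U(z^2)}I(z^2>a)\Big\}\geqslant\frac{U(t)-a}{U(t)}\to1\qquad(t\to\infty).
$$

These tail expectations do not vanish as $a\to\infty$, so the variable is not integrable.

Suppose that $\Gamma_m(h)\leqslant Km$ for all $m\leqslant p$, where $K\geqslant1$ is fixed. Then (S2) holds with $b_j=Kj$, and we may rescale the $a_l$ on its right-hand side so that $a_1=1$. For $j\geqslant2$ it gives $1/(Kj)\leqslant\mathrm E\min(1,a_jz^2)$. If $a_jy\leqslant2K$, the last expectation is at most $2KU(y)/y$. Thus $y/U(y)>2K^2j$ implies $a_jy>2K$. By (S2) for $j=1$ and independence,

$$
\frac1K\leqslant\frac1{2K}+\mathrm P\Big(\max_{2\leqslant j\leqslant p}a_jz_j^2\leqslant2K\Big)\leqslant\frac1{2K}+\exp\Big[-\sum_{j=2}^p\mathrm P\Big\{\frac{z^2}{U(z^2)}>2K^2j\Big\}\Big].
$$

The series diverges, so this fails for all large $p$. Part (a) follows.

*Step 3: the lower bound in (b).* Put $\beta=\nu/2$. Since $\bar F(t)\sim c_0t^{-\beta}$, we have $\chi(t)\to1/(1-\beta)$. Also $\chi\leqslant1/\bar F$, so $\bar\chi=\sup_{t>0}\chi(t)$ is finite. Given $\eta>0$, choose $t_0$ with $\chi\leqslant(1-\beta)^{-1}+\eta$ on $[t_0,\infty)$. Then choose an integer $N$ with $\bar\chi\{1-\bar F(t_0)\}^N\leqslant\eta$.

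Suppose that $p>N$ and $\Gamma_m(h)\leqslant Km$ for all $m$. Let $J$ consist of $N$ indices in $\{2,\ldots,p\}$ with the largest $a_j$. If $z_l^2>t_0$ for some $l\in J$, then $T_j\geqslant t_0$ for every $j\notin J\cup\{1\}$. Summing (S2) and (S3) over these $j$, and using disjointness, gives

$$
\frac{H_p-H_{N+1}}K\leqslant\frac1{1-\beta}+2\eta .
$$

Hence $\liminf\Lambda_p/\log p\geqslant1-\beta$.

*Step 4: the upper bound in (b).* Define

$$
W_1=\frac{x_1^2}{\sqrt{\log p}},\qquad W_j=\frac{x_j^2}{(c_0j\log p)^{1/\beta}}\quad(j\geqslant2),\qquad Y=\max_{k\leqslant p}\frac1k\sum_{j\leqslant k}jW_j,
$$

and take $h^2=1/Y$. Since $x_j^2/B(h)_{jj}=W_j/\mathrm E(W_j/Y)$, we have $\Gamma_m(h)\leqslant m/\min_j\{j\,\mathrm E(W_j/Y)\}$. It suffices to prove that, for every sequence $j=j_p\leqslant p$,

$$
\liminf_{p\to\infty}\ j\log p\ \mathrm E(W_j/Y)\geqslant\frac1{1-\beta}. \tag{S5}
$$

The tail assumption gives, for $l\geqslant2$ and a constant $D$,

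$$
\mathrm P(W_l>t)\leqslant\frac{Dt^{-\beta}}{l\log p},\qquad\mathrm P(W_l>t)=\frac{\{1+o(1)\}t^{-\beta}}{l\log p}. \tag{S6}
$$

The first relation holds for all $t>0$. The second holds uniformly in $l$ and in $t$ bounded away from zero. In particular, $W^*=\max_{l\geqslant2}W_l$ satisfies $\mathrm P(W^*\leqslant t)\to\exp(-t^{-\beta})$.

Fix $\eta>0$ and $N>1$. By (S6), the sum of those $W_l$ with $l\geqslant2$ that are at most $\eta$ has mean at most $D\eta^{1-\beta}/(1-\beta)$. The probability that $W_l$ and $W_{l'}$ both exceed $\eta$ for some $2\leqslant l<l'\leqslant Nl$ is $O(1/\log p)$. Outside that event, the terms exceeding $\eta$ contribute at most $W^*(1+N^{-1}+N^{-2}+\cdots)$ to each average in $Y$. Also $W_1\to0$. As $\eta$ and $N$ are arbitrary, $Y\leqslant W^*+o_p(1)$, and so

$$
\liminf\mathrm P(Y\leqslant t)\geqslant\exp(-t^{-\beta}),\qquad t>0. \tag{S7}
$$

For $j=1$, the quantity in (S5) is $\sqrt{\log p}\,\mathrm E(1/Y)$, which tends to infinity by (S7).

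Now let $j\geqslant2$. Let $Y^-$ be the value of $Y$ when $W_j$ is set to zero, and put $V=j^{-1}\sum lW_l$, summed over $l\leqslant\min(Nj,p)$ with $l\neq j$. The pair $(Y^-,V)$ is independent of $W_j$. By (S6),

$$
\mathrm E\min(1,V)\leqslant\frac1{\sqrt{\log p}}+\sum_{2\leqslant l\leqslant Nj}\frac{D(l/j)^\beta}{(1-\beta)\,l\log p}\to0 .
$$

Separating the indices $j\leqslant k\leqslant Nj$ from the others gives $Y\leqslant\max(V+W_j,\ Y^-+W_j/N)$. For $u\in(0,1)$, it follows that $W_j/Y>u$ whenever

$$
V\leqslant(1-u)\eta\qquad\text{and}\qquad W_j>\frac{u\max(Y^-,\eta)}{1-1/N}.
$$

Condition on $(Y^-,V)$ and use (S6), (S7) and $Y^-\leqslant Y$. This yields

$$
\liminf\ j\log p\ \mathrm P(W_j/Y>u)\geqslant u^{-\beta}(1-1/N)^\beta\,\mathrm E\min(\mathcal E,\eta^{-\beta}),
$$

where $\mathcal E$ is a standard exponential variable. Letting $N\to\infty$ and $\eta\to0$ makes the right-hand side $u^{-\beta}$. Integrating over $u\in(0,1)$ and applying Fatou's lemma proves (S5). ∎

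### S5 Proof of Theorem 5

Both parts use the comparison between the weighted $L_1$ mass on the outliers and that on the remaining observations, as in He et al. (1990) and Ellis and Morgenthaler (1992).

*Part (a).* Put $\eta=1/(2p)$. Then $\kappa=(2\sum_js_j^*+1/2)/n<1$, so Theorem 1 applies to every altered design. Fix $m$, write $s=s_m$, and let $O$ be the set of replaced observations.

For $v\in\mathcal V_m$, put $f_i=h(\boldsymbol x_i)|\boldsymbol x_i^Tv|$. By (5),

$$
\max_if_i^2\leqslant\frac{g_m}n\sum_if_i^2\leqslant\frac{g_m}n\max_if_i\sum_if_i .
$$

Therefore

$$
\sum_if_i\geqslant(2s+\eta)\max_if_i. \tag{S8}
$$

Some observation has weight one, so (S8) for the intercept gives $\sum_ih(\boldsymbol x_i)\geqslant2s+\eta$. The observations outside $O$ thus have total weight at least $s+\eta\geqslant k_m-1+\eta$. At least $k_m$ of them have weight at least $\eta/n$. By general position, $\sum_if_i\geqslant c_1\|v\|$ for a constant $c_1>0$ that does not depend on the replacement.

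By (S8), $\sum_{i\notin O}f_i-\sum_{i\in O}f_i\geqslant\eta\sum_if_i/(2s+\eta)$. Using $h\leqslant1$ and the assumption on $\rho$, we obtain

$$
Q_n(v)-Q_n(0)\geqslant\frac{c\,c_1\eta}{2s+\eta}\|v\|-2c\sum_{i\notin O}|y_i|-2nd .
$$

Every minimizer makes the left-hand side nonpositive, so the minimizers are uniformly bounded.

*Part (b).* Take $x_{ij}=K^{i(j-1)}$ with $K>n^4p^2$. Every square submatrix is a generalized Vandermonde matrix with distinct positive nodes and is nonsingular, so the design is in general position. Suppose that weights $h_i$ give the stated resistance. They cannot all be zero.

Fix $j$. Let $O$ index the $s_j^*$ largest values of $h_ix_{ij}$, and choose $m$ with $j\in S_m$ and $s_m=s_j^*$. Replace $y_i$ by $Tx_{ij}$ for $i\in O$, and let $T\to\infty$. At $T$ times the $j^{th}$ coordinate vector, $Q_n\leqslant cT\sum_{i\notin O}h_ix_{ij}+O(1)$. On any bounded set, $Q_n\geqslant cT\sum_{i\in O}h_ix_{ij}-O(1)$. Resistance therefore requires

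$$
\sum_{i\in O}h_ix_{ij}\leqslant\sum_{i\notin O}h_ix_{ij}. \tag{S9}
$$

Let $\gamma_j=\min_{i\in O}h_ix_{ij}$, which is positive by (S9), and put $t_{ij}=h_ix_{ij}/\gamma_j$. These numbers are at least one on $O$ and at most one elsewhere. Hence (S9) gives

$$
\max_it_{ij}\leqslant n,\qquad\sum_i\min(t_{ij},1)\geqslant2s_j^* .
$$

Let $J_i=\{j:x_{ij}/\gamma_j>K^{-1/2}\max_lx_{il}/\gamma_l\}$. If $j\in J_i$ and $l<j$, then

$$
\frac{x_{i+1,j}/\gamma_j}{x_{i+1,l}/\gamma_l}=K^{j-l}\,\frac{x_{ij}/\gamma_j}{x_{il}/\gamma_l}>K^{1/2},
$$

so $l\notin J_{i+1}$. Thus $\max J_i\leqslant\min J_{i+1}$, and $\sum_i|J_i|\leqslant n+p-1$. For $j\notin J_i$ we have $t_{ij}\leqslant nK^{-1/2}$. Summing over $i$ and $j$,

$$
2\sum_js_j^*\leqslant n+p-1+n^2pK^{-1/2}<n+p .
$$

The left-hand side is an integer, which proves (b). ∎

### S6 Proof of Theorem 6

Inner products and norms in this proof are those of $A$.

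*Step 1: quadratic approximation.* For fixed $u$, put $t_i=\boldsymbol x_i^T(u-\theta)/\sqrt n$ and $\Delta_i=\rho(\varepsilon_i-t_i)-\rho(\varepsilon_i)+t_i\rho_1(\varepsilon_i)$. By (A2), the conditional mean of $\Delta_i$ is $Rt_i^2/2+o(t_i^2)$ and is bounded by a constant times $t_i^2$. By convexity, $|\Delta_i|\leqslant|t_i||\rho_1(\varepsilon_i-t_i)-\rho_1(\varepsilon_i)|$. Since $\rho_1$ is almost surely continuous at $\varepsilon_i$, dominated convergence gives $n\mathrm E\Delta_i^2\to0$. Therefore, up to a term free of $u$,

$$
Q_n(u/\sqrt n)=\frac R2\|u-Z\|^2+o_p(1),\qquad Z=\theta+\xi, \tag{S10}
$$

where $\xi=(RA)^{-1}n^{-1/2}\sum_ih(\boldsymbol x_i)\rho_1(\varepsilon_i)\boldsymbol x_i$. The vector $\xi$ is asymptotically centered normal. Since $B(h)\preceq A$, its limiting covariance in $A$-orthonormal coordinates is at most $\sigma^2I$.

Up to a constant, the added observations contribute $-rh(\boldsymbol x_0)\rho_1(y_0)\boldsymbol x_0^Tu+o(1)$. So (S10) holds in the contaminated sample with $Z'=Z+\delta$. Moreover,

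$$
\|P_m\delta\|^2=\frac{r^2\rho_1^2(y_0)}{R^2}h^2(\boldsymbol x_0)\,\boldsymbol x_{0(m)}^T(A_{(m)})^{-1}\boldsymbol x_{0(m)}\leqslant\frac{r^2c^2}{R^2}g_m. \tag{S11}
$$

The convexity lemma of Pollard (1991) states that pointwise convergence in probability of convex functions to a finite nonrandom limit is uniform on compact sets. Applied after removing the random linear term, it makes (S10) uniform on compact sets. By convexity and the tightness of $Z$, it follows that $\sqrt n\,\widehat\Theta_m=P_mZ+o_p(1)$. Bounding subgradients by difference quotients shows also that every subgradient of the left-hand side of (S10) equals $RA(u-Z)+o_p(1)$, uniformly on compact sets.

*Step 2: optimality of the weights.* At a minimizer of (1) there is a subgradient $\zeta$, taken at $u=\sqrt n\,\widehat\Theta$, such that every $m$ with $\widehat w_m>0$ minimizes $\sqrt n\,\zeta^T\widehat\Theta_m+\widehat Ck_m$. Write $\widehat P=\sum_m\widehat w_mP_m$ and

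$$
D_m=\tau k_m-\langle(I-\widehat P)Z,P_mZ\rangle .
$$

Step 1 gives

$$
\max_{m:\,\widehat w_m>0}D_m\leqslant\min_mD_m+o_p(1), \tag{S12}
$$

and the same holds with primes.

*Step 3: part (a).* By (S12) in the two samples, $\sum_m(\widehat w_m-\widehat w_m')(D_m-D_m')\leqslant o_p(1)$, and the penalties cancel in $D_m-D_m'$. As is usual for nested least squares (see, for example, Chen et al., 2023), choose an orthonormal basis that diagonalizes all the $P_m$. Let $a_j,a_j'\in[0,1]$ be the diagonal entries of $I-\widehat P$ and $I-\widehat P'$. The inequality becomes

$$
\sum_j(a_j-a_j')(a_jZ_j^2-a_j'Z_j'^2)\leqslant o_p(1).
$$

Each summand equals $(a_jZ_j-a_j'Z_j')^2-a_ja_j'\delta_j^2$, and it vanishes for $j>k_{\bar m}$. Hence

$$
\sum_{j\leqslant k_{\bar m}}(a_j'Z_j'-a_jZ_j)^2\leqslant\|P_{\bar m}\delta\|^2+o_p(1).
$$

The vector $\widehat P'Z'-\widehat PZ$ has coordinates $\delta_j-(a_j'Z_j'-a_jZ_j)$ for $j\leqslant k_{\bar m}$ and zero afterwards. It differs from $\sqrt n(\widehat\Theta'-\widehat\Theta)$ by $o_p(1)$. The triangle inequality and (S11) prove (a).

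*Step 4: part (b).* Let $q=k_m-k_l\geqslant k$. If $\widehat w_m'>0$, comparing $m$ with $l$ in (S12) gives

$$
\tau q\leqslant\|(P_m-P_l)Z'\|^2+o_p(1).
$$

If $\widehat w_m>0$, the same holds with $Z$. We have $(P_m-P_l)\theta=0$. Since $k_m\leqslant2q$, (S11) gives $\|(P_m-P_l)\delta\|\leqslant\eta\sigma\sqrt q$. In either case, therefore,

$$
\|(P_m-P_l)\xi\|\geqslant(1+\eta)\sigma\sqrt q-o_p(1).
$$

By Gaussian concentration, the limiting upper probability of this event is at most $e^{-\eta^2q/2}$. Summing over $q\geqslant k$ proves (b). ∎

### S7 Verification of Table 1

In both samples the normalized Gram matrix tends to $I$ in probability. With probability tending to one, the hat-matrix weights therefore equal one on all clean observations in all three models. At $\boldsymbol x_0$ they equal one in models 1 and 3, because $p+1<1.5p$, and they tend to $3/(p+1)$ in model 2. Expansion (S10) thus applies to each objective with $A=I$. The shift is $\delta=-\theta_2\boldsymbol x_0/\sqrt p$ for the criterion and for models 1 and 3, and it is $3\delta/(p+1)$ for model 2. This gives the first row.

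Let $W=\sum_{j\geqslant3}\xi_j^2$, which converges in distribution to $\sigma^2\chi^2_{p-2}$. For every $w_3\geqslant0$,

$$
W-(1-w_3)^2W-2\sigma^2(p-1)w_3\leqslant\Omega:=\frac{\{W-\sigma^2(p-1)\}_+^2}{W}.
$$

The limiting distribution of $\Omega$ has mean at most $2\sigma^2$ for every $p$.

Let $\widehat u_2$ and $\widehat u_2'$ be the second coordinates of $\sqrt n$ times the average in the two samples. In the clean sample, compare the minimum of (1) with its value at model 2. In the contaminated sample, where $Z_2'=\xi_2$, compare it with its value at model 1. Using $\sum_mw_mk_m\geqslant1+(p-1)w_3$, we obtain

$$
(\widehat u_2-\theta_2-\xi_2)^2\leqslant2\sigma^2+\Omega+o_p(1),\qquad(\widehat u_2'-\xi_2)^2\leqslant\xi_2^2+\Omega+o_p(1).
$$

This gives the second row.

For the third row, $(b_1,\ldots,b_p)=(3,6,3p,\ldots,3p)$ and $\kappa<5/6$. The iterates in (4) are multiples $tI$ of the identity, updated by $t\mapsto\lambda+\min(1,t/\kappa)$. Hence $C^\lambda=(1+\lambda)I$ and

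$$
h^{-2}(\boldsymbol x)=\max\Big(1,\sum_jx_j^2/b_j\Big).
$$

This function equals one on the support of $G$, so the two averaging criteria coincide on the clean sample with probability tending to one. Finally, $h^2(\boldsymbol x_0)\|\boldsymbol x_0\|^2\leqslant6(p+1)/(p+2)<6$. Theorem 6(a) bounds the displacement by $2\sqrt6\,\theta_2/\sqrt p+o_p(1)$, and $2\sqrt6<5$. ∎
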